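\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ort}{\mathrm{ort}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\hF}{\widehat{F}}

\title{Orthogonal Monte Carlo by Resampling One Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal Monte Carlo (OMC) estimates an expectation under an isotropic distribution from mutually orthogonal samples. Lin, Chen, Zhang, Laroche and Choromanski \cite{lin} showed that, for integrands monotone in the absolute value of a projection, OMC satisfies the Chernoff and Hoeffding bounds of independent sampling and has no larger mean squared error. Their argument rests on the theory of negatively dependent random variables. We give a short, self-contained proof that needs none of this theory. We resample one angle and observe that two numbers lie between two others with the same sum. This compares the two estimators under every nonnegative convex loss, in every dimension and for every number of samples. The tail bounds and the bound on the mean squared error correspond to two choices of loss.
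\end{abstract}

\section{Introduction \& Related Work}
\label{sec:intro}

Many Monte Carlo (MC) estimators in machine learning draw their samples from a rotation-invariant distribution. Such samples can be made orthogonal without changing their marginals. The resulting method, \textit{Orthogonal Monte Carlo} (OMC) \cite{yu}, is used for kernel approximation and dimensionality reduction \cite{yu,crw}, sliced Wasserstein distances \cite{rowland} and attention mechanisms \cite{performers}. Orthogonality does not help for every integrand \cite{rowland,petrovic}, so one would like to see clearly why it helps when it does.

The main theorem of Lin et al.\ \cite[Theorem 1]{lin} concerns integrands $f(\omega^\top\z)$ with $f(u)$ monotone in $|u|$. It says that OMC retains the standard exponential tail bounds of MC and does not increase the mean squared error (MSE). Their proof derives two orthant inequalities by conditioning a normalized Gaussian vector, transports them through monotone maps, and invokes a product inequality for \textit{negatively dependent} variables. The MSE is then treated through covariances.

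Such dependence properties of the sphere were known earlier in convex geometry. They go back to Ball and Perissinaki \cite{bp} for $\ell_p$ balls and to Naor and Romik \cite{nr} for $\ell_p$ spheres. Barthe, Gu\'edon, Mendelson and Naor \cite[Lemma 5]{bgmn} prove the product inequality by induction on the dimension, using two conditionings and Chebyshev's correlation inequality. The shortest route to the theorem that we can assemble from the literature starts with Barthe, Gamboa, Lozada-Chang and Rouault \cite[Proposition 2.10, Theorem 2.11]{bglr}. They identify the squared coordinates as a Dirichlet vector, split it into independent pieces, and apply Chebyshev's inequality to two conditional expectations to obtain \textit{negative association}. The closure rules of Joag-Dev and Proschan \cite{jdp} then bring in the random lengths, the function $f$ and the independent blocks, and their product inequality bounds the moment generating function. A further theorem of Shao \cite{shao} gives a comparison for all convex functions. Pilipczuk and Wojtaszczyk \cite{pw} use it in this way for Orlicz balls.

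In this paper we prove the convex comparison first, directly for the estimator, and the intermediate statements become unnecessary. The ingredients are classical. Separating one coordinate from the direction of the others is the geometric idea of \cite{nr,bgmn,bglr}. Exchanging a variable with an independent copy is the usual proof of Chebyshev's inequality, and decoupling one summand at a time is the scheme of \cite{shao}. Our contribution is to merge them into a single pointwise inequality, in which lengths and blocks need no separate treatment. We claim the simplification only, since the comparison itself also follows from the works above.

The paper contains the following.
\begin{itemize}
\item We compare OMC with MC under convex losses, using only the independence of latitude and longitude on a sphere and the definition of convexity [Sec.~\ref{sec:theory}: Lemma~\ref{lem:convex}].
\item We deduce the main theorem of \cite{lin} at full strength, including unbounded and discontinuous integrands and any number of complete or incomplete blocks [Sec.~\ref{sec:theory}: Theorem~\ref{thm:main}].
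\item We deduce its companion for non-monotone integrands [Sec.~\ref{sec:theory}: Theorem~\ref{thm:second}]. The statement in \cite{lin} needs two corrections, which we justify by counterexamples.
\end{itemize}

\section{Orthogonal Monte Carlo}
\label{sec:omc}

Let $\mathcal{D}$ be an isotropic distribution on $\R^d$, that is, one invariant under orthogonal maps. Fix $\z\in\R^d$. For $f:\R\to\R$, the quantity to be estimated is
\begin{equation}
F_f \overset{\mathrm{def}}{=} \E[X_f],\qquad X_f \overset{\mathrm{def}}{=} f(\omega^\top\z),\qquad \omega\sim\mathcal{D}.
\end{equation}
Whenever we write $F_f$, we assume that $X_f$ is integrable.

\paragraph{Dimensionality Reduction:} For $\mathcal{D}=\mathcal{N}(0,\mathbf{I}_d)$ and $f(u)=u^2$ we have $F_f=\|\z\|_2^2$. The estimators below are then squared lengths of Johnson--Lindenstrauss embeddings of $\z$.

\paragraph{Kernels:} Radial kernels arise from $f=\cos$ and $\z=\mathbf{x}-\mathbf{y}$ \cite{rr}. The pointwise nonlinear Gaussian kernel with nonlinearity $e^{cu}$ arises from $f(u)=e^{cu}$, $\z=\mathbf{x}+\mathbf{y}$ and Gaussian $\mathcal{D}$.

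\subsection{Independent and orthogonal ensembles}

The independent ensemble consists of independent samples $\omega_1^{\iid},\omega_2^{\iid},\ldots$ from $\mathcal{D}$. An \textit{orthogonal block} consists of the vectors $R_1\mathbf{v}_1,\ldots,R_d\mathbf{v}_d$. Here the $\mathbf{v}_i$ are the rows of a Haar-distributed orthogonal matrix $\mathbf{Q}$, and the $R_i$ are copies of $\|\omega\|_2$, independent of each other and of $\mathbf{Q}$. The orthogonal ensemble $\omega_1^{\ort},\omega_2^{\ort},\ldots$ lists independent blocks one after another. Each of its members has law $\mathcal{D}$. For $s\ge1$ the two estimators are
\begin{equation}
\hF_f^{\iid}\overset{\mathrm{def}}{=}\frac1s\sum_{i=1}^s f\big((\omega_i^{\iid})^\top\z\big),\qquad
\hF_f^{\ort}\overset{\mathrm{def}}{=}\frac1s\sum_{i=1}^s f\big((\omega_i^{\ort})^\top\z\big).
\end{equation}
This covers both OMC ($s\le d$) and block OMC ($s>d$).

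\section{Orthogonal Monte Carlo and Convex Losses}
\label{sec:theory}

We use the three function classes of \cite{lin}, with monotonicity in the weak sense:
\begin{enumerate}
\item[\textbf{F1.}] $f(u)$ is an increasing or a decreasing function of $|u|$;
\item[\textbf{F2.}] $f=f^++f^-$, where $f^+$ is an increasing and $f^-$ a decreasing function of $|u|$;
\item[\textbf{F3.}] $f$ is the sum of a real power series that converges everywhere.
\end{enumerate}
For an integrable random variable $X$, put $M_X(\theta)=\E[e^{\theta X}]$ and
\[
\mathcal{L}_X(t)=\sup_\theta\big(\theta t-\log M_X(\theta)\big),
\]
where $\theta$ ranges over $(0,\infty)$ if $t>\E[X]$ and over $(-\infty,0)$ if $t<\E[X]$. Infinite values are allowed. The Chernoff bound for $\Prob[|\hF_f^{\iid}-F_f|\ge\epsilon]$ is
\begin{equation}
p_f(\epsilon)\overset{\mathrm{def}}{=}\exp\big(-s\mathcal{L}_{X_f}(F_f+\epsilon)\big)+\exp\big(-s\mathcal{L}_{X_f}(F_f-\epsilon)\big).
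\end{equation}
Table 1 compares three ways of transferring this bound to OMC.

\begin{center}
\small
\begin{tabular}{||l|l|l|l||}
\hline
 & Lin et al.\ \cite{lin} & via \cite{bglr,jdp} & this paper\\
\hline\hline
model of the sphere & normalized Gaussian & Dirichlet law & latitude, longitude\\
\hline
intermediate property & orthant inequalities & negative association & none\\
\hline
lengths, $f$, blocks & separate reductions & closure rules & no separate step\\
\hline
tail bounds & product inequality & product inequality & exponential loss\\
\hline
MSE & covariances & covariances & quadratic loss\\
\hline
\end{tabular}

\smallskip
Table 1: The steps in three proofs of Theorem~\ref{thm:main}.
\end{center}

Our argument uses the angle between $\z$ and the hyperplane orthogonal to the last sample. As this angle opens, the projection of $\z$ on the last sample grows, and its projections on the other samples of the block shrink by a common factor. For $f$ in \textbf{F1}, the last summand and the sum of the others therefore move in opposite directions. Giving the last summand a fresh angle makes it independent of the others, and can only spread out the total. Repeating this step gives:

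\begin{lemma}[convex losses of OMC and MC]
\label{lem:convex}
Let $f$ be from the class \textbf{F1}. For all $d,s\ge1$ and every convex $\varphi:\R\to[0,\infty)$,
\begin{equation}
\E\big[\varphi(\hF_f^{\ort})\big]\le\E\big[\varphi(\hF_f^{\iid})\big].
\end{equation}
\end{lemma}

No moment assumption is needed, since both sides are defined in $[0,\infty]$. The choice $\varphi(x)=e^{\theta s x}$ is Corollary 1 of \cite{lin}:

\begin{corollary}[exponential moments]
\label{cor:mgf}
For $f$ from \textbf{F1} and every $\theta\in\R$ we have $\E[e^{\theta s\hF_f^{\ort}}]\le M_{X_f}(\theta)^s$.
\end{corollary}

Markov's inequality and the quadratic loss now give the main theorem.

\begin{theorem}[OMC bounds for the class \textbf{F1}; Theorem 1 of \cite{lin}]
\label{thm:main}
Let $\mathcal{D}$ be isotropic on $\R^d$, let $\z\in\R^d$ and $s\ge1$, and let $f$ be from \textbf{F1}. Then $\hF_f^{\ort}$ is unbiased, and for every $\epsilon>0$,
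\begin{equation}
\label{eq:tail}
\Prob\big[|\hF_f^{\ort}-F_f|\ge\epsilon\big]\le p_f(\epsilon).
\end{equation}
If $f$ takes values in $[a,b]$, then $p_f(\epsilon)\le2\exp\big(-\frac{2s\epsilon^2}{(b-a)^2}\big)$. Bounded or not, $f$ satisfies
\[
\mathrm{MSE}(\hF_f^{\ort})\le\mathrm{MSE}(\hF_f^{\iid}).
\]
\end{theorem}

As in \cite{lin}, the other two classes are handled by splitting $f$. For $f$ in \textbf{F3}, sort the Taylor terms by the parity of the exponent and the sign of the coefficient. This gives $f=f_{\mathrm e}+f_{\mathrm o}$, with even part $f_{\mathrm e}=f_{\mathrm e}^++f_{\mathrm e}^-$ and odd part $f_{\mathrm o}=f_{\mathrm o}^++f_{\mathrm o}^-$. Note that $\hF^{\ort}_{f_{\mathrm e}}$ is the \textit{antithetic} estimator, which averages $f$ over the samples $\pm\omega_i^{\ort}$. It equals $\hF_f^{\ort}$ when $f$ is even.

\begin{theorem}[OMC bounds for the classes \textbf{F2} and \textbf{F3}]
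\label{thm:second}
Let $\epsilon>0$. In each statement below, assume that $X_g$ is integrable for $g=f$ and for every part $g$ of $f$ that appears.
\begin{enumerate}
\item[(a)] For $f$ from \textbf{F2},
\[
\Prob\big[|\hF_f^{\ort}-F_f|\ge\epsilon\big]\le p_{f^+}(\epsilon/2)+p_{f^-}(\epsilon/2).
\]
\item[(b)] For $f$ from \textbf{F3},
\[
\Prob\big[|\hF_{f_{\mathrm e}}^{\ort}-F_f|\ge\epsilon\big]\le p_{f_{\mathrm e}^+}(\epsilon/2)+p_{f_{\mathrm e}^-}(\epsilon/2).
\]
If $f_{\mathrm e}^+=0$ or $f_{\mathrm e}^-=0$, the right side can be replaced by $p_{f_{\mathrm e}}(\epsilon)$.
\item[(c)] For $f$ from \textbf{F3},
\[
\Prob\big[|\hF_f^{\ort}-F_f|\ge\epsilon\big]\le p_{f_{\mathrm e}^+}(\epsilon/4)+p_{f_{\mathrm e}^-}(\epsilon/4)+p_{f_{\mathrm o}^+}(\epsilon/4)+p_{f_{\mathrm o}^-}(\epsilon/4).
\]
\end{enumerate}
In (a) and (b), a part with values in $[a,b]$ contributes at most $2\exp\big(-\frac{s\epsilon^2}{2(b-a)^2}\big)$.
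\end{theorem}

\textbf{Remark:} Parts (a) and (b) are Theorem 2 of \cite{lin} with two corrections. First, each part of $f$ is centered at its own mean. This agrees with the proof in \cite{lin}, whereas the statement there centers at $F_f$. Second, a bound involving only even parts applies to the antithetic estimator, and it can fail for the plain one. Part (c) supplies a bound for the plain estimator. Sec.~\ref{app:corrections} shows that both corrections are necessary. Neither affects Theorem~\ref{thm:main}.

Complete proofs are in the Appendix. Theorem~\ref{thm:main} needs only Sec.~\ref{app:lemma} and Sec.~\ref{app:main}.

\subsection{Applications}

\paragraph{Moments of the Error:} With $\varphi(x)=|x-F_f|^q$ and $q\ge1$, Lemma~\ref{lem:convex} shows that orthogonality does not increase the $q$-th absolute moment of the error. This covers dimensionality reduction, where $f(u)=u^2$. It also covers the antithetic estimator of the exponential kernel, where $f_{\mathrm e}(u)=\cosh(cu)$. In that example the upper Chernoff bound is uninformative when $c\z\ne0$, because the moment generating function is infinite for $\theta>0$, but all moments are finite.

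\paragraph{Discontinuous Integrands:} For $f(u)=\mathbf{1}[|u|>t]$, the variable $s\hF_f^{\ort}$ counts the large projections. Its expected value under any nonnegative convex loss is at most that of a binomial variable with parameters $s$ and $F_f$.

\section{Broader Impact}

The guarantee for OMC with monotone integrands comes down to the fact that $|\sin t|$ grows while $\cos t$ falls. The proof is short enough to be presented together with the definition of the method.

\textbf{Choice of Loss:} Any bound for MC that is proved by estimating the expectation of a nonnegative convex function of the estimator holds for OMC on the class \textbf{F1}, with the same constants.

\textbf{Scope:} The comparison uses monotonicity in $|u|$. For oscillating integrands such as the cosine, Theorem~\ref{thm:second} is only as good as the tails of the parts of $f$. We have not revisited the uniform convergence results or the near-orthogonal constructions of \cite{lin}.

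\newpage
\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\section*{APPENDIX A: Orthogonal Monte Carlo by Resampling One Angle -- Proofs}

\subsection{Proof of Lemma~\ref{lem:convex}}
\label{app:lemma}

Let $S_s=s\hF_f^{\ort}$ and $S'_s=s\hF_f^{\iid}$, with $S_0=S_0'=0$. After rescaling $\varphi$, the lemma reads:

\medskip
\noindent\textbf{Lemma~\ref{lem:convex}.} \textit{For $f$ from \textbf{F1} and every convex $\varphi\ge0$ we have $\E[\varphi(S_s)]\le\E[\varphi(S'_s)]$.}

\begin{proof}
Let $X$ be a copy of $X_f$ independent of both ensembles. It suffices to show that
\begin{equation}
\label{eq:step}
\E[\varphi(S_s)]\le\E[\varphi(S_{s-1}+X)].
\end{equation}
Indeed, induction on $s$, applied to the convex functions $\varphi(\cdot+x)$, bounds the right side by $\E[\varphi(S'_{s-1}+X)]=\E[\varphi(S'_s)]$.

If $\z=0$ or sample $s$ opens a block, then \eqref{eq:step} is an equality. Otherwise sample $s$ is the $k$-th of a block $(\mathbf{Q},R_1,\ldots,R_d)$, with $2\le k\le d$. Put $r_i=R_i\|\z\|_2$, and let $C$ be the contribution of the earlier blocks to $S_s$. The point $\mathbf{Q}\z/\|\z\|_2$ is uniform on the unit sphere. Write it as
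\[
\sin\alpha\;\mathbf{e}_k+\cos\alpha\;\mathbf{w},\qquad |\alpha|\le\pi/2,\quad \mathbf{w}\perp\mathbf{e}_k,\quad\|\mathbf{w}\|_2=1.
\]
Orthogonal maps fixing $\mathbf{e}_k$ preserve its law and its latitude $\alpha$. Hence the longitude $\mathbf{w}$ is uniform given $\alpha$, and so is independent of $\alpha$. Let $\beta$ be a fresh copy of $\alpha$. Then $\alpha,\beta,\mathbf{w},r_1,\ldots,r_k,C$ are independent. Define
\[
A(t)=f(r_k\sin t),\qquad B(t)=C+\sum_{i<k}f(r_iw_i\cos t),
\]
so that $S_{s-1}=B(\alpha)$ and $S_s=A(\alpha)+B(\alpha)$.

Since $f$ is in \textbf{F1}, the functions $A$ and $B$ are monotone in $|t|\in[0,\pi/2]$, in opposite directions. Thus the two arguments of $\varphi$ on the left below lie between the two on the right. The two pairs have the same sum, so convexity gives
\begin{equation}
\label{eq:four}
\varphi\big(A(\alpha)+B(\alpha)\big)+\varphi\big(A(\beta)+B(\beta)\big)
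\le
\varphi\big(A(\beta)+B(\alpha)\big)+\varphi\big(A(\alpha)+B(\beta)\big).
\end{equation}
Exchanging $\alpha$ and $\beta$ shows that the two terms on each side have equal expectations. Therefore
\[
\E[\varphi(S_s)]\le\E\big[\varphi\big(S_{s-1}+A(\beta)\big)\big].
\]
Finally, $A(\beta)$ has the law of $X_f$ and depends only on $(r_k,\beta)$, so it is independent of $S_{s-1}$. This proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mgf} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Every $\omega_i^{\ort}$ has law $\mathcal{D}$, so the estimator is unbiased. Lemma~\ref{lem:convex} with $\varphi(x)=(x-F_f)^2$ is the MSE inequality. With $\varphi(x)=e^{\theta sx}$ it is Corollary~\ref{cor:mgf}, because $\E[e^{\theta s\hF_f^{\iid}}]=M_{X_f}(\theta)^s$.

What remains is the classical computation of Chernoff and Hoeffding \cite{hoeffding}. For $\theta>0$, Markov's inequality gives
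\[
\Prob[\hF_f^{\ort}\ge F_f+\epsilon]\le\big(e^{-\theta(F_f+\epsilon)}M_{X_f}(\theta)\big)^s,
\]
and for $\theta<0$ it gives
\[
\Prob[\hF_f^{\ort}\le F_f-\epsilon]\le\big(e^{-\theta(F_f-\epsilon)}M_{X_f}(\theta)\big)^s.
\]
Taking infima over $\theta$ and adding yields \eqref{eq:tail}.

If $f$ takes values in $[a,b]$, then $(\log M_{X_f})''(\theta)$ is the variance of an exponentially tilted law on $[a,b]$, so it is at most $(b-a)^2/4$. Hence $\log M_{X_f}(\theta)\le\theta F_f+\theta^2(b-a)^2/8$. The choice $\theta=\pm4\epsilon/(b-a)^2$ gives $\mathcal{L}_{X_f}(F_f\pm\epsilon)\ge2\epsilon^2/(b-a)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

\begin{proof}
(a) The error $\hF_f^{\ort}-F_f$ is linear in $f$. If its absolute value is at least $\epsilon$, then the error for $f^+$ or for $f^-$ has absolute value at least $\epsilon/2$. Apply Theorem~\ref{thm:main} to each. The same theorem gives the estimate for bounded parts.

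(b) The variable $\omega^\top\z$ is symmetric, so $F_{f_{\mathrm e}}=F_f$. The splitting $f_{\mathrm e}=f_{\mathrm e}^++f_{\mathrm e}^-$ puts $f_{\mathrm e}$ in \textbf{F2}, so (a) applies. If one part vanishes, then $f_{\mathrm e}$ is in \textbf{F1} and Theorem~\ref{thm:main} applies.

(c) By the same union bound over four parts, it suffices to prove \eqref{eq:tail} for $g=f_{\mathrm o}^{\pm}$. This function is odd and $|g(u)|$ increases with $|u|$. Thus $h=\log\cosh(\theta g)$ is in \textbf{F1} for every real $\theta$. Put $Y_i=(\omega_i^{\ort})^\top\z$. Changing the signs of rows preserves Haar measure, so changing the signs of any of the $Y_i$ preserves their joint law. Averaging over all sign choices and applying Corollary~\ref{cor:mgf} to $h$, we get
\[
\E\Big[e^{\theta\sum_{i\le s}g(Y_i)}\Big]
=\E\Big[e^{\sum_{i\le s}h(Y_i)}\Big]
\le\big(\E[\cosh(\theta X_g)]\big)^s
=M_{X_g}(\theta)^s.
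\]
Markov's inequality, used as in Sec.~\ref{app:main}, now gives \eqref{eq:tail} for $g$.
\end{proof}

\subsection{On the Two Corrections in Theorem~\ref{thm:second}}
\label{app:corrections}

In both examples $\mathcal{D}=\mathcal{N}(0,\mathbf{I}_d)$, $\|\z\|_2=1$ and $s=1$.

\paragraph{Centering:} Take $f(u)=\mathbf{1}[|u|>1]$, $f^+=f+2$, $f^-=-2$ and $\epsilon=\min(F_f,1-F_f)$. The absolute error is at least $\epsilon$ with probability one. The points $F_f\pm\epsilon/2$ lie in $(0,1)$, while $X_{f^+}\in[2,3]$ and $X_{f^-}=-2$. Both $\mathcal{L}_{X_{f^+}}$ and $\mathcal{L}_{X_{f^-}}$ are therefore $+\infty$ at these points, and a bound centered at $F_f$ would equal zero.

\paragraph{The Odd Part:} Take $f(u)=u$. Both even parts vanish, so the right side in (b) is zero. The plain estimator $\hF_f^{\ort}$ is a standard Gaussian variable, so it violates that bound for every $\epsilon>0$.

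\end{document}
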